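\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}

\title{Soft Labels from Reach and Distance Diffusion:\\ A Simple Error Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reach and distance diffusion kernels turn a few labeled nodes of a directed graph into soft labels for the other nodes. Cohen (2016) approximates these labels with Monte Carlo simulations and sketches. Her main theorem states that $\epsilon^{-2}$ simulations and sketch parameter $\frac12\epsilon^{-2}$ give root mean square error $\sqrt3\,\epsilon$, with good concentration.

We give an elementary, self-contained proof for the same estimator and with the same constants. Averaging over simulations already controls the fluctuations of the sketches, so only their bias needs a bound. Two moment inequalities supply it. No tail bound for sketches and no theory of weighted sampling is used, and ties between nodes are allowed.
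\end{abstract}

\section{Introduction}

In graph-based semi-supervised learning, a few \emph{seed} nodes have known labels, and every other node receives a weighted average of these labels. With the reach and distance diffusion kernels of Cohen~\cite{ssl}, the weights are random. A simulation draws lifetimes or lengths for the edges, and each node orders all nodes by the strength of its connection to them. A seed in position $N$ of this order gets weight $\alpha(N)$, for a decay function $\alpha$. The \emph{soft label} is the expectation of the resulting average.

Exact positions are expensive to compute. The estimator of~\cite{ssl} therefore uses two all-distances sketches~\cite{size,hip} per node and simulation, one to estimate positions and one to sample seeds. Its accuracy guarantee, Theorem~3.2 of~\cite{ssl}, is the subject of this paper.

The argument in~\cite{ssl}, which is the only earlier one we know of, adds up three errors. The simulation error is bounded by Hoeffding's inequality. Variance and concentration bounds for the other two are quoted from the theory of sketches. For seed sampling this means multi-objective samples~\cite{multi}, which rest in turn on weighted bottom-$k$ sampling. For positions it means the historic inverse probability (HIP) estimator~\cite{hip}, whose error is carried through $\alpha$ to first order.

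That argument is brief on the page, but a complete version needs all of this background and some further steps. The background results concern unbiased sums, whereas the estimated label is a ratio with a nonlinear function inside. Also, the HIP bound of about $1/\sqrt{2k}$ on the relative error, for sketch parameter $k$, assumes distinct distances~\cite[Section~3.3]{reverse}. In reach diffusion, all nodes that share a bottleneck edge are tied.

\subsection{Contributions}

We split the error in a different way. The output of one simulation, sketches included, is a number in $[0,1]$. The average of $T$ independent outputs therefore has variance at most $1/(4T)$ and satisfies Hoeffding's inequality, however the sketches behave. This settles concentration and leaves only the bias of one output. We bound the squared bias by $11/(8k)$, and the theorem becomes the identity $\frac14+\frac{11}4=3$.

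The bias bound uses a mixed moment of the sampling weights (Lemma~\ref{mixed:lem}) and the mean reciprocal of an estimated position (Lemma~\ref{inverse:lem}). We prove both directly. The only outside tools are the inequalities of Cauchy--Schwarz, Jensen, Chebyshev, and Hoeffding, and textbook facts on uniform order statistics~\cite{order}.

The ideas in Lemma~\ref{mixed:lem} are known. Obtaining means and covariances by conditioning on the other items comes from priority and bottom-$k$ sampling~\cite{dlt,ck,hip}. The variance bound $1/(k-1)$ for priority sampling is due to Szegedy~\cite{szegedy}. Daliri et al.~\cite{daliri} derive it by deleting an item and using unbiasedness with parameter $k-1$, and we use the same device. Monotone weights are handled as in~\cite[Section~6]{multi}. The $O(1/k)$ bias of a self-normalized estimate is familiar from importance sampling~\cite{agapiou}, as is the use of convexity to bound an expected normalized weight from below~\cite{alv}. We have not seen Lemma~\ref{inverse:lem} elsewhere.

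\subsection{Overview}

Section~\ref{model:sec} recalls the model. Section~\ref{sketch:sec} defines the estimator. Section~\ref{analysis:sec} proves the two moment inequalities, then the bias bound, and finally the theorem.

\section{Model}\label{model:sec}

Fix an unlabeled node $i$ and one component of the label vectors, so that each seed $j$ has a label $y_j\in[0,1]$. We omit $i$ from the notation.

A simulation determines an order $\preceq$ on the nodes, possibly with ties. In distance diffusion, $h\preceq j$ means that $h$ is at least as close to $i$ as $j$ is. In reach diffusion, it means that the connection from $i$ to $h$ survives at least as long as the connection to $j$. Unreachable nodes come last. We use nothing else about the graph or the simulation.

As in the analysis of~\cite{ssl}, node masses are $0$ or $1$. Nodes of mass $0$ play no part once the order is known, and we discard them. Let $V$ be the set of remaining nodes and $L\subseteq V$ the set of seeds. The \emph{position} of $j$ is $N_j=|\{h\in V: h\preceq j\}|$. Its kernel value is $\kappa_j=\alpha(N_j)$ if $j$ is reachable, and $\kappa_j=0$ otherwise. The label in one simulation and the soft label are
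\[
f'=\frac{\sum_{j\in L}\kappa_jy_j}{\sum_{j\in L}\kappa_j}
\qquad\text{and}\qquad f=\E[f'].
\]
If no seed is reachable, $f'$ and its estimate are both set to a fixed default value in $[0,1]$.

We assume that $\alpha:[1,\infty)\to(0,\infty)$ satisfies
\begin{equation}\label{decay:eq}
\alpha(x)\text{ is non-increasing}\qquad\text{and}\qquad x\alpha(x)\text{ is non-decreasing}.
\end{equation}
For differentiable non-increasing $\alpha$, this says $x|\alpha'(x)|/\alpha(x)\le1$, which is the limit on the rate of decay imposed in~\cite{ssl}.\footnote{The formula is printed there without the absolute value and would then hold for every non-increasing $\alpha$. The surrounding text shows that the absolute value is intended, and it is needed. On a path with unit lengths, put just two seeds, with labels $1$ and $0$, in positions $n-1$ and $n$, and take $\alpha(x)=e^{-Mx}$ and $k\ge2$. Then $f=1/(1+e^{-M})$. With probability $1-k/n$ the two estimated positions coincide and the estimate~\eqref{estimate:eq} is $1/2$. So the bias tends to $1/2$ as $M,n\to\infty$.} It includes the default choice $\alpha(x)=1/x$.

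\section{Approximate soft labels}

\subsection{Sketches}\label{sketch:sec}

Fix the order $\preceq$, an integer $k\ge1$, and a set $U\subseteq V$ of size $u$. A sketch of $U$ is defined by a uniformly random bijection $\pi:U\to\{1,\dots,u\}$. The \emph{prefix} of a node $j\in U$ is
\[
P_j=\{h\in U: h\preceq j\}.
\]
The node $j$ is \emph{sampled} if $\pi_j$ is among the $k$ smallest values of $\pi$ on $P_j$. When $|P_j|>k$, let $q_j$ be the $(k+1)$st smallest of these values. The \emph{weight} of $j$ is
\[
X_j=\begin{cases}
1 & \text{if } |P_j|\le k,\\
u/(q_j-1) & \text{if } |P_j|>k \text{ and } \pi_j<q_j,\\
0 & \text{otherwise}.
\end{cases}
\]
For a sampled node, this is exactly the inverse probability $1/p_{ij}$ of~\cite{ssl}. In every prefix, the node with the smallest value of $\pi$ is sampled and has weight at least $1$.

Each simulation builds two sketches, each from a fresh independent permutation. The first has $U=V$ and gives the estimated positions $\hat N_j=\sum_{h\in P_j}X_h\ge1$. We put $\hat\kappa_j=\alpha(\hat N_j)$ for reachable $j$, and $\hat\kappa_j=0$ otherwise. The second has $U=L$, and its weights give
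\begin{equation}\label{estimate:eq}
\hat f'=\frac{\sum_{j\in L}X_j\hat\kappa_jy_j}{\sum_{j\in L}X_j\hat\kappa_j}\in[0,1].
\end{equation}
The denominator is positive whenever a seed is reachable, since the reachable seeds form a prefix. The final estimate $\hat f$ is the average of $\hat f'$ over $T$ independent simulations.

\subsection{Estimation Error Analysis}\label{analysis:sec}

In the three lemmas the order $\preceq$ is fixed, and expectations are over the sketches. Call a probability vector $w$ on $U$ \emph{monotone} if $h\preceq j$ implies $w_h\ge w_j$. Such a vector satisfies $w_j|P_j|\le1$.

\begin{lemma}\label{mixed:lem}
Let $k\ge2$, let $w$ be a monotone probability vector, and let $W=\sum_hw_hX_h$. For every $j\in U$,
\[
\E[X_j]=1\qquad\text{and}\qquad \E[X_jW]\le\frac{k}{k-1}.
\]
\end{lemma}

\begin{proof}
Generate $\pi$ by drawing a permutation $\sigma$ of $U\setminus\{j\}$ and inserting $j$ into one of the $u$ slots at random. If $|P_j|>k$, let $r$ be the $k$th smallest value of $\sigma$ on $P_j\setminus\{j\}$. Exactly $r$ slots lead to $j$ being sampled, and each gives $X_j=u/r$. Hence
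\begin{equation}\label{unbiased:eq}
\E[X_j\mid\sigma]=1.
\end{equation}
This is trivial if $|P_j|\le k$, and the argument is also valid for $k=1$.

Next let $h\ne j$ with $h\preceq j$. Let $X'_h$ be the weight of $h$ in the sketch of $U\setminus\{j\}$ defined by $\sigma$, with parameter $k-1$ if $h$ and $j$ are tied and parameter $k$ otherwise. We claim that $X_h\le X_h'$ whenever $j$ is sampled. If $|P_h|\le k$, both weights are $1$. Otherwise $\pi_j<q_j\le q_h$. So the node $\pi^{-1}(q_h)$ is the threshold for $h$ in both sketches, and deleting $j$ moves it forward by one place. Thus either both weights are $0$, or $X_h=u/(q_h-1)\le(u-1)/(q_h-2)=X_h'$. Since $X_h'$ depends only on $\sigma$, two uses of~\eqref{unbiased:eq} give
\begin{equation}\label{pair:eq}
\E[X_jX_h]\le\E[X_jX'_h]=\E[X'_h]=1.
\end{equation}
By symmetry, $\E[X_jX_h]\le1$ for all pairs $h\ne j$.

For the diagonal term, suppose $|P_j|>k$ and declare all nodes of $P_j$ tied, which does not change $X_j$. In this new order exactly $k$ nodes of $P_j$ are sampled, all with the same weight. So $(k-1)X_j^2=\sum_{h\in P_j\setminus\{j\}}X_jX_h$, and~\eqref{pair:eq} for the new order gives $\E[X_j^2]\le|P_j|/(k-1)$. If $|P_j|\le k$, then $X_j^2=1$. In both cases, back in the original order,
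\[
\E[X_jW]\le(1-w_j)+w_j\E[X_j^2]\le1+\frac{w_j|P_j|}{k-1}\le\frac k{k-1}.\qedhere
\]
\end{proof}

Underestimating a position inflates a kernel value. The next lemma limits this effect.

\begin{lemma}\label{inverse:lem}
Let $k\ge2$ and $\gamma=(k+1)/(k-1)$. Every prefix $P$ satisfies
\[
\E\Big[\frac{1}{\sum_{h\in P}X_h}\Big]\le\frac{\gamma}{|P|}.
\]
\end{lemma}

\begin{proof}
Generate $\pi$ by sorting independent \emph{ranks} that are uniform on $(0,1)$. The sorted ranks are independent of $\pi$. Let $\tau(P)$ be the $(k+1)$st smallest rank in $P$, or $1$ if $|P|\le k$, and put
\[
H_P=\sum_{h\in P\text{ sampled}}\frac1{\tau(P_h)}.
\]
The $q$th smallest of $u$ uniform variables has distribution $\mathrm{Beta}(q,u+1-q)$. Its mean is $q/(u+1)$, and for $q\ge2$ its reciprocal has mean $u/(q-1)$. Hence $\sum_{h\in P}X_h=\E[H_P\mid\pi]$. By Jensen's inequality it suffices to prove $\E[1/H_P]\le\gamma/n$, where $n=|P|$. We use induction on $n$. If $n\le k$, then $H_P=n$.

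Let $n>k$ and $\tau=\tau(P)$. Remove the last class of tied nodes from $P$, leaving a set $Q$ that is a prefix or is empty. Write $|Q|=xn$. Among the $k$ nodes of smallest rank in $P$, let $R$ be the number that lie in $Q$. Then $H_P=H_Q+(k-R)/\tau$, and Cauchy--Schwarz gives
\begin{equation}\label{split:eq}
\frac{k^2}{H_P}\le\frac{R^2}{H_Q}+(k-R)\tau,
\end{equation}
where the first term on the right is read as $0$ if $Q$ is empty.

For nonempty $Q$ we claim that
\begin{equation}\label{corr:eq}
\E[R^2/H_Q]\le\E[R^2]\,\E[1/H_Q].
\end{equation}
If $|Q|\le k$, then $H_Q$ is constant. Otherwise condition on $\theta=\tau(Q)$. The sorted ranks of $Q$ below and above $\theta$ are then independent sorted uniform samples from $(0,\theta)$ and $(\theta,1)$. The variable $R$ depends only on the lower sample and the ranks in $P\setminus Q$. All thresholds in $H_Q$ are at least $\theta$, so $H_Q$ depends only on $\theta$, the upper sample, and the relative order of $\pi$ on $Q$. Thus $R$ and $H_Q$ are independent given $\theta$. If we increase $\theta$ and rescale both samples linearly, every rank in $Q$ increases. This cannot increase $R$ or $H_Q$. So $\varphi(\theta)=\E[R^2\mid\theta]$ is non-increasing and $\psi(\theta)=\E[1/H_Q\mid\theta]$ is non-decreasing. Chebyshev's association inequality for oppositely monotone functions, $\E[\varphi\psi]\le\E[\varphi]\E[\psi]$, now gives~\eqref{corr:eq}.

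The variable $R$ is hypergeometric and independent of $\tau$, and
\[
\E[R]=kx,\qquad \E[R^2]\le kx+k(k-1)x^2,\qquad \E[\tau]=\frac{k+1}{n+1}\le\frac{\gamma(k-1)}n .
\]
For nonempty $Q$, induction gives $\E[1/H_Q]\le\gamma/(xn)$. Taking expectations in~\eqref{split:eq}, we obtain in all cases
\[
k^2\,\E[1/H_P]\le\frac{\gamma k}{n}\big(1+(k-1)x\big)+\frac{\gamma k}{n}(k-1)(1-x)=\frac{\gamma k^2}n.\qedhere
\]
\end{proof}

We now bound the bias in one simulation. Write $a^+=\max\{a,0\}$.

\begin{lemma}\label{bias:lem}
If $\alpha$ satisfies~\eqref{decay:eq}, then $|\E[\hat f']-f'|\le\sqrt{11/(8k)}$ for every $k\ge1$.
\end{lemma}

\begin{proof}
The claim is trivial if $k=1$ or if no seed is reachable. Otherwise put $s=\sqrt{k-1}\ge1$. It suffices to bound $f'-\E[\hat f']$ from above, since replacing each $y_j$ by $1-y_j$ reverses its sign. Let $w$ and $\hat w$ be the probability vectors on $L$ proportional to $\kappa$ and $\hat\kappa$, and let $g=\sum_j\hat w_jy_j$. All sums below run over the reachable seeds.

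\emph{Sampling the seeds.} Condition on the first sketch. The vector $\hat w$ is monotone, because the $\hat N_j$ are sums of nonnegative weights over prefixes. Let $X_j$ be the weights of the second sketch and $W=\sum_j\hat w_jX_j$. By Cauchy--Schwarz, $1=\E[X_j]^2\le\E[X_j/W]\,\E[X_jW]$, so Lemma~\ref{mixed:lem} gives $\E[X_j/W]\ge s^2/k$. Since $\hat f'=\sum_j\hat w_jy_jX_j/W$, averaging over the first sketch yields
\begin{equation}\label{seeds:eq}
\E[\hat f']\ge\frac{s^2}k\,\E[g].
\end{equation}

\emph{Estimating the positions.} Let $Z_j=\hat N_j/N_j$ and $\rho_j=\hat\kappa_j/\kappa_j$. Lemma~\ref{mixed:lem}, applied to the first sketch and the uniform vector on $P_j$, gives $\E[Z_j]=1$ and $\E[Z_j^2]\le1+1/s^2$. Lemma~\ref{inverse:lem} gives $\E[1/Z_j]\le1+2/s^2$. By~\eqref{decay:eq}, $\rho_j$ lies between $1$ and $1/Z_j$. Therefore
\begin{align*}
\E[(1-\rho_j)^+]&\le\E[(1-1/Z_j)^+]\le\E[(Z_j-1)^+]=\tfrac12\E|Z_j-1|\le\frac1{2s},\\
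\E[(\rho_j-1)^+]&\le\E[(1/Z_j-1)^+]=\E[(1-1/Z_j)^+]+\E[1/Z_j-1]\le\frac1{2s}+\frac2{s^2}.
\end{align*}
The definition of $g$ says that $\sum_jw_j\rho_j(y_j-g)=0$. Hence $f'-g=\sum_jw_j(1-\rho_j)(y_j-g)$. Substituting $y_j-g=(1-g)y_j-g(1-y_j)$, we get
\begin{align*}
f'-g&=(1-g)\sum_jw_jy_j(1-\rho_j)+g\sum_jw_j(1-y_j)(\rho_j-1)\\
&\le\sum_jw_jy_j(1-\rho_j)^++f'\sum_jw_j(1-y_j)(\rho_j-1)^+ .
\end{align*}
The inequality holds term by term if $g\le f'$, and otherwise its left side is negative. Take expectations, and use $\sum_jw_jy_j=f'$ and $f'+f'(1-f')\le1$:
\begin{equation}\label{positions:eq}
f'-\E[g]\le\frac{f'}{2s}+f'(1-f')\Big(\frac1{2s}+\frac2{s^2}\Big)\le\frac1{2s}+\frac{2f'(1-f')}{s^2}.
\end{equation}

Combining~\eqref{seeds:eq} and~\eqref{positions:eq} with $f'+2f'(1-f')\le9/8$ gives
\[
f'-\E[\hat f']\le\frac{f'+s^2(f'-\E[g])}k\le\frac{f'+2f'(1-f')+s/2}k\le\frac{9+4s}{8k}.
\]
Since $s\le s^2$, we have $(9+4s)^2\le81+88s^2\le88k$. So the last fraction is at most $\sqrt{11/(8k)}$.
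\end{proof}

The guarantee of~\cite[Theorem~3.2]{ssl} follows, with its concentration claim made explicit.

\begin{theorem}\label{main:thm}
Let $\alpha$ satisfy~\eqref{decay:eq}, and use $T\ge\epsilon^{-2}$ simulations with sketch parameter $k\ge\frac12\epsilon^{-2}$. For both reach and distance diffusion, every component $f$ of every soft label satisfies
\[
\sqrt{\E[(\hat f-f)^2]}\le\sqrt3\,\epsilon
\qquad\text{and}\qquad
\Pr\big[\,|\hat f-f|\ge(\sqrt3+c)\epsilon\,\big]\le2e^{-2c^2}\quad\text{for all }c>0.
\]
\end{theorem}

\begin{proof}
Averaging Lemma~\ref{bias:lem} over the simulation gives $(\E[\hat f]-f)^2\le11/(8k)\le\frac{11}4\epsilon^2$. The estimate $\hat f$ is an average of $T$ independent variables with values in $[0,1]$, so $\Var[\hat f]\le1/(4T)\le\frac14\epsilon^2$. The mean square error is the sum of the squared bias and the variance, and is thus at most $3\epsilon^2$.

For such an average, Hoeffding's inequality~\cite{hoeffding} states that $\Pr[|\hat f-\E[\hat f]|\ge t]\le2e^{-2Tt^2}$. The tail bound follows by taking $t=c\epsilon$, since the bias is less than $\sqrt3\,\epsilon$.
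\end{proof}

\section{Conclusion}

The accuracy guarantee for sketched diffusion labels follows from a bias bound for one simulation and the fact that labels are bounded. For arbitrary $T$ and $k$, the proof gives mean square error at most $1/(4T)+11/(8k)$. It sees a simulation only as an order with ties, so it also covers rank-based kernels built from any other random ordering of the nodes.

\end{document}
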